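# When the LADDER Slips: Sharp Rates for Source Reweighting under Representation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Source reweighting predicts in an unseen domain by averaging the classifiers of source domains with a similar style distribution. For their LADDER rule, Jiang et al. (2026) proved that a root-mean-square encoder error $\epsilon$ adds $O(\epsilon^2)$ to the excess risk when the number $E$ of sources is fixed. We determine, up to constants, what happens when $E$ grows. We work in their model, with a random target and a $k$-dimensional family of style laws, in the regime where representation error dominates within-domain sampling error. Risks are worst-case over possibly randomized encoders. The lower bounds assume that $k$ is at most the style dimension and that each domain has at least order $\log^3E$ observations.

Suppose the encoder is trained on the sources. Then LADDER with $K$ neighbors and a fixed temperature has excess risk of order
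$$(K/E)^{2/k}+\min\{1,\epsilon^2(E/K)^{2/(k+2)}\}.$$
Its best tuning gives $E^{-2/k}+\epsilon^{(k+2)/(k+1)}$, and no convex weights computed from encoded covariates alone do better. A rule that compares the source classifiers with each other, using the Lipschitz constant, attains the minimax rate $E^{-2/k}+\epsilon^2$. We also find the optimal rates for encoders trained on held-out domains and for encoders that may depend on the target. Under a $p$-th moment bound on the error, tuned LADDER has a quadratic bound uniformly in $E$ exactly when $p\ge1+\sqrt{2k+1}$.

## 1 Introduction

In domain generalization (DG), a learner receives labeled data from several source domains and must predict in a new one. When the prediction rule varies across domains, an unlabeled target sample can indicate which rule to use (Blanchard et al., 2011). LADDER (Jiang et al., 2026) implements this idea with fixed models. An encoder splits each input into causal and style features. Each source stores a classifier and an empirical style distribution, called its fingerprint. The target averages the classifiers of the $K$ sources whose fingerprints are nearest to its own in Wasserstein distance.

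The theory of LADDER has two parts. With exact representations, the error vanishes when $K/E\to0$ and the samples are large. With representation error $\epsilon$, Corollary 3 of Jiang et al. adds a term linear in $\epsilon$ to the parameter error and a quadratic term to the excess risk. That corollary is stated for fixed $E$, and its proof gives the terms $\sqrt E\,\epsilon$ and $E\epsilon^2$. Good coverage of the target requires large $E$, so one would like to have both guarantees at once.

However, this is impossible for LADDER. An encoder can be accurate on average and still misplace a few sources badly. If those sources become the nearest neighbors of many targets, their errors are counted many times. The size of this effect depends on what data the encoder has seen and on whether the weights may use the source labels. We compute it in each case.

Several lines of work bear on this question. Points that are the nearest neighbor of many others are known as hubs (Radovanović et al., 2010). Stone's (1977) lemma limits them in Euclidean space, but nearest-neighbor classification can be inconsistent in general metric spaces (Preiss, 1983; Cérou and Guyader, 2006), including Wasserstein space (Ponnoprat, 2020). Our star-shaped configurations descend from those counterexamples. Györfi et al. (2026) give consistency criteria in terms of how often points are selected. Rimanic et al. (2020) prove upper bounds for nearest neighbors on imperfect Euclidean features, and Póczos et al. (2013) do so for regression on sampled distributions. Minimax rates are known for Wasserstein contamination in location, linear and density models (Chao and Dobriban, 2023), for bounded attacks on test inputs (Peng and Yang, 2024), and for poisoned training sets (Zhao and Wan, 2024). To our knowledge, these works give neither the sharp cost of hubs under a moment constraint nor the resulting gap between label-free weights and general estimators.

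We make three contributions, under the conditions listed in the abstract. First, we find the worst-case risk of fixed-temperature LADDER for every $K$ and $E$. For its own training protocol, the factor $E$ in front of $\epsilon^2$ improves to $(E/K)^{2/(k+2)}$ and no further, until the risk reaches constant order. Second, we give two fixed-model rules that remove this factor, one for source-trained encoders and one for held-out encoders. Third, we find the optimal rate for all nine combinations of three training protocols and three classes of estimators, under a general moment bound.

## 2 Methodology

### 2.1 Problem Set-up

Index the sources by $e=1,\dots,E$ and the target by $0$. The domain laws $P_0,\dots,P_E$ are drawn independently from one meta-distribution. Each is a law of $(X,Z_c,Z_s,Y)$, consisting of an input, its oracle causal and style features, and its label. Given these laws, each domain supplies $n$ independent observations. Target labels are hidden.

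Let $\nu_e$ be the law of $Z_s$ under $P_e$. It is supported on $[0,1]^d$. Labels follow
$$\Pr(Y=\cdot\mid Z_c,P_e)=\operatorname{Softmax}(\beta_eZ_c),$$
and the goal is to estimate $\beta_0$. We write $W_1$ for the 1-Wasserstein distance and $\|\cdot\|$ for Euclidean and Frobenius norms. Our $k$, $d$ and $\epsilon$ are the $d_{\mathcal M}$, $d_s$ and $\epsilon_{\rm rep}$ of Jiang et al.

### 2.2 Model Training: Three Encoder Protocols

An encoder is a possibly random measurable map from inputs to features $(Z_c+\xi_c,\,Z_s+\xi_s)$. We take the encoded style to lie in $[0,1]^d$. Clipping achieves this without increasing its error. There are three nested protocols.

- **H (held-out).** The encoder is independent of all $E+1$ domains and their samples.
- **S (source-trained).** The encoder, the source domains and their samples are jointly independent of the target domain and its sample. This is the protocol of LADDER.
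- **T (target-dependent).** The encoder may also depend on the target covariates. The moment assumption of Jiang et al. permits this dependence.

Let $\tilde\nu_e$ be the empirical law of the encoded styles in domain $e$. For $e\ge1$, let $\tilde\beta_e$ minimize the empirical cross-entropy on the encoded causal features over a parameter set $\mathcal B$. An *estimator* is any $\mathcal B$-valued, possibly randomized function of the encoded covariates and the source labels.

### 2.3 Model Inference: Three Reweighting Rules

A *reweighting* returns $\hat\beta=\sum_{e=1}^Ew_e\tilde\beta_e$, where $w_e\ge0$ and $\sum_ew_e=1$. It is *label-free* if the weights depend only on the encoded covariates and independent randomness. Put $d_e=W_1(\tilde\nu_0,\tilde\nu_e)$.

**LADDER.** The label-free rule $\hat\beta_{K,\tau}$ selects the $K$ sources with smallest $d_e$, breaking ties by index. It gives them weights proportional to $e^{-d_e/\tau}$.

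**Sibling rule.** For $i\in\{0,\dots,E\}$, let $\pi(i)\ne i$ index the fingerprint nearest to $\tilde\nu_i$. Break ties by independent uniform priorities attached to the domains. Put
$$S(i)=\big(\{\pi(i)\}\cup\{j:\pi(j)=\pi(i)\}\big)\setminus\{i\}.$$
The label-free rule $\hat\beta_{\rm sib}$ averages the classifiers indexed by $S(0)$ uniformly. Linking points that share a first neighbor is a device from clustering (Sarfraz et al., 2019). We use it to obtain a dimension-free form of Stone's condition, which partition rules also satisfy (Györfi and Weiss, 2021).

**Penalized rule.** Given the Lipschitz constant $L$ of Assumption 1 below, define the violation of a pair of sources by
$$v_{ej}=\big(\|\tilde\beta_e-\tilde\beta_j\|/L-W_1(\tilde\nu_e,\tilde\nu_j)\big)_+ .$$

1. Among the unmatched sources, match a pair $(e,j)$ with the largest violation, and set $a_e=a_j=v_{ej}$.
2. Repeat until at most one source remains. A remaining source has penalty $0$.
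3. At inference, return $\hat\beta_{\rm pen}=\tilde\beta_{\hat e}$, where $\hat e$ minimizes $d_e+a_e$.

The first two steps are done offline and store one number per source. They adapt the idea of covering the pairs that violate a Lipschitz condition, which Gottlieb et al. (2014) use for metric classification.

## 3 Theoretical Guarantees

Fix a loss exponent $s$ and a moment exponent $p$ with $1\le s\le p<\infty$. Jiang et al. consider $p=2$ and $s\in\{1,2\}$.

**Assumption 1 (Smooth geometry).** The law $\Pi$ of $\nu_e$ is Ahlfors regular of integer dimension $k\ge1$. That is, $A^{-1}t^k\le\Pi(B_{W_1}(\nu,t))\le At^k$ for every $\nu$ in its support and $0<t\le1$. Moreover, $\beta_e=\Psi(\nu_e)$ for a map $\Psi$ that is $L$-Lipschitz in $W_1$.

**Assumption 2 (Bounded model).** We have $\|Z_c\|\le R_c$. The parameters $\beta_e$ lie in a compact convex set $\mathcal B$ whose elements have norm at most $R_\beta$.

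**Assumption 3 (Representation error).** Every observation, including a fresh target observation, satisfies $\mathbb E\|\xi_c\|^p\vee\mathbb E\|\xi_s\|^p\le\epsilon^p$. The expectation includes the domains and the encoder. Each encoded source empirical risk is $\mu$-strongly convex on $\mathcal B$. Given the target domain, the fitted objects, and its own features and errors, the fresh target observation has label law $\operatorname{Softmax}(\beta_0Z_c)$.

For a protocol $\mathsf P\in\{\mathsf H,\mathsf S,\mathsf T\}$, define
$$\mathfrak R_{\mathsf P}(\hat\beta)=\sup\mathbb E\|\hat\beta-\beta_0\|^s,$$
where the supremum is over all models and encoders that satisfy Assumptions 1–3 and follow $\mathsf P$. Thus $\mathfrak R_{\mathsf H}\le\mathfrak R_{\mathsf S}\le\mathfrak R_{\mathsf T}$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $k,d,p,s,A,L,R_c,R_\beta,\mu$.

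Let $\gamma(n)=n^{-1/(d\vee2)}$, multiplied by $\log(1+n)$ when $d=2$. Throughout, representation error dominates sampling error:
$$\gamma(n)\le\epsilon\le1. \tag{1}$$
For smaller $n$, the upper bounds apply with $\epsilon\vee\gamma(n)$ in place of $\epsilon$. The lower bounds also assume
$$k\le d,\qquad n\ge C\log^3(2E),\qquad A\ge A_0(k),\quad L,R_c\ge1,\quad R_\beta\ge2,\quad\mu\le1/5, \tag{2}$$
with $C$ sufficiently large. The conditions on $A,L,R_c,R_\beta,\mu$ ensure that the class contains the logistic example of Appendix A.2.

### 3.1 The Risk of LADDER

Put
$$q=\frac KE,\qquad\kappa=\frac p{k+p},\qquad\theta=\min\Big\{\frac sp,\kappa\Big\}.$$

**Theorem 1 (Risk for Every Neighborhood Size).** *Assume (1) and (2), and fix $\tau_0>0$. For all $1\le K\le E$ and $\tau\ge\tau_0$, with constants that may also depend on $\tau_0$,*
$$\text{(a)}\qquad\mathfrak R_{\mathsf H}(\hat\beta_{K,\tau})\asymp\mathfrak R_{\mathsf S}(\hat\beta_{K,\tau})\asymp q^{s/k}+\min\{1,\epsilon^{k+p}/q\}^{\theta},$$
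$$\text{(b)}\qquad\mathfrak R_{\mathsf T}(\hat\beta_{K,\tau})\asymp q^{s/k}+\min\{1,\epsilon^p/q\}^{s/p}.$$
*The upper bounds do not need (2). The second term in (a) is a lower bound uniformly over all $\tau>0$.*

For $p=2$ and bounded $K$, part (b) shows that the factor $\sqrt E$ in the proof of Jiang et al. cannot be improved under their moment assumption alone. Part (a) gives the improvement that comes from keeping the encoder independent of the target.

**Remark 1 (More sources can hurt).** The worst-case risk has constant order once $K/E\le\epsilon^{k+p}$, even for a held-out encoder. To see the mechanism, take a ball of radius $\rho$ in the family of style laws. Rearranging its domains uses about $\rho^{k+p}$ of the moment budget, and moving $K$ distant sources into it uses about $q$. Wasserstein space has room to place the original domains farther from each other than from these $K$ impostors. A typical target in the ball then selects only impostors. The two costs balance at $\rho=q^{1/(k+p)}$.

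### 3.2 Optimal Rates

**Theorem 2 (Linear Dependence on Representation Error).** *Under (1),*
$$\mathfrak R_{\mathsf H}(\hat\beta_{\rm sib})\lesssim E^{-s/k}+\epsilon^s,\qquad\mathfrak R_{\mathsf S}(\hat\beta_{\rm pen})\lesssim E^{-s/k}+\epsilon^s.$$

Neither rule uses $\epsilon$, $k$, $p$ or $s$. Neither bound contains $\log E$ or restricts $E$ relative to $n$. Our main theorem shows that both rules are optimal, and identifies when the use of labels in the second is necessary. Put
$$\alpha=\min\Big\{1,\ \frac{p(k+p)}{s(k+p)+kp}\Big\}.$$

**Theorem 3 (Optimal Rates for Each Protocol).** *Assume (1) and (2). The infimum of $\mathfrak R_{\mathsf P}$ over each class below has order $E^{-s/k}+\epsilon^{sx}$, where $x$ is the corresponding entry.*

| Protocol | LADDER, all $K$ and $\tau>0$ | Label-free reweightings | All estimators |
|---|---|---|---|
| H | $\alpha$ | $1$ | $1$ |
| S | $\alpha$ | $\alpha$ | $1$ |
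| T | $\kappa$ | $\kappa$ | $\kappa$ |

The *excess risk* is the expected cross-entropy of $\hat\beta$ on a fresh encoded target observation, minus that of $\beta_0$ on the oracle features.

**Corollary 1 (Target Excess Risk).** *For $s=2\le p$, Theorems 1–3 hold with excess risk in place of $\mathbb E\|\hat\beta-\beta_0\|^2$. In particular, for $p=2$ the entries $1$, $\alpha$ and $\kappa$ give the respective rates*
$$E^{-2/k}+\epsilon^2,\qquad E^{-2/k}+\epsilon^{(k+2)/(k+1)},\qquad E^{-2/k}+\epsilon^{4/(k+2)}.$$

**Corollary 2 (Critical Moment).** *Under protocol S, tuned LADDER attains $E^{-s/k}+\epsilon^s$ uniformly over the regime (1)–(2) if and only if $p(p-s)\ge sk$. The same holds for the best label-free reweighting. Thus a quadratic excess-risk bound holds exactly when $p\ge1+\sqrt{2k+1}$. With $p=2$, a linear bound on the expected parameter error holds exactly when $k\le2$.*

## 4 Discussion

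A small average representation error does not by itself make Wasserstein routing stable. Linear dependence on $\epsilon$ can be restored by training the encoder on separate domains and limiting how often each source is used. It can also be restored by checking the source classifiers against the smoothness assumption. If the encoder may depend arbitrarily on the target, no estimator restores it.

These are worst-case results for exact $W_1$ distances. Our encoders are discontinuous, as the moment assumption allows, and regular encoders may admit better rates. Some also use a random seed. For $p=s=2$ and $k\ge4$, Remark 2 removes the seed from the $\alpha$ entries of Theorem 3. We do not determine the seed-free rates for $k\le3$, the rates for signed label-free weights, or the optimal dependence on $n$.

## Appendix A. Auxiliary Statements

### A.1 Tools for the Upper Bounds

Define
$$\eta_0=W_1(\tilde\nu_0,\nu_0),\qquad\eta_e=W_1(\tilde\nu_e,\nu_e)+\|\tilde\beta_e-\beta_e\|/L\quad(e\ge1).$$
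Assumption 1 and the triangle inequality give
$$\|\tilde\beta_e-\beta_0\|\le L\big(\eta_e+\min\{W_1(\nu_0,\nu_e),\,W_1(\nu_0,\tilde\nu_e)\}\big). \tag{3}$$
Every ball of radius $t$ has $\Pi$-mass at most $Ct^k$, whatever its center. Indeed, if it meets the support, it lies in a ball of radius $2t$ centered on the support. For centers on the support, a lower bound $ct^k$ holds on any fixed bounded range of radii.

**Lemma 1 (Domain-Level Errors).** *Under (1), $\eta_e\le C$ and $\mathbb E\eta_e^p\lesssim\epsilon^p$ for $e=0,\dots,E$.*

**Lemma 2 (Perturbed Neighbor Radius).** *Let $y_1,\dots,y_E\in[0,C]$ be random, with $(\nu_e,y_e)_{e\ge1}$ independent of $\nu_0$. Let $R$ be the $K$-th smallest of the numbers $W_1(\nu_0,\nu_e)+y_e$. For all $t>0$,*
$$\Pr(R>2t)\lesssim e^{-ct^k/q}+\frac1E\sum_e\Pr(y_e>t).$$
*Consequently, $\mathbb ER^j\lesssim q^{j/k}+E^{-1}\sum_e\mathbb Ey_e^j$ for $j\in\{s,p\}$.*

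### A.2 Tools for the Lower Bounds

Conditions (1) and (2) are in force for this subsection and its proofs. All lower bounds use the following *cube model*.

Draw $U_0,\dots,U_E$ independently and uniformly from $[0,1)^k$, viewed as a subset of $[0,1]^d$. In domain $e$, put $Z_s=U_e$, $Z_c=1$ and $X=(U_e,\zeta)$. Here $\zeta$ is uniform on $[0,1]$ and is drawn independently for each observation. Then $\nu_e$ is a point mass, and $\Pi$ is Ahlfors regular with a constant $A_0(k)$.

Labels are binary with log-odds $\psi(U_e)$, where $\psi:[0,1)^k\to[-1,1]$ is 1-Lipschitz. Take $\mathcal B=\{(b/2,-b/2)^\top:|b|\le2\}$, and identify parameters with $b$. This changes distances by the factor $\sqrt2$. Our encoders leave $Z_c$ exact and never use labels. The empirical and population risks are therefore $1/5$-strongly convex.

Let $m(b)$ be the mean fitted log-odds of a source with true log-odds $b$. The fit is the logit of the label frequency, clipped to $[-2,2]$. This is a nondecreasing, 10-Lipschitz function of the frequency. Symmetry, monotone coupling of the labels, and the binomial variance show that for $|b|\le1$,
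$$m\text{ is odd and nondecreasing},\qquad|m(b)|\le C|b|,\qquad|m(b)-b|\le5n^{-1/2}\le10\epsilon. \tag{4}$$
Given $\psi$, all covariates and all seeds, a label-free reweighting $\hat b$ has mean
$$\sum_ew_e\,m(\psi(U_e)). \tag{5}$$

Call $r$ *dyadic* if $r=2^{-j}$ for an integer $j\ge0$. Let $Q_r(x)$ be the half-open grid cube of side $r$ that contains $x$. For a label-free reweighting, write $w_e(x;U_1,\dots,U_E)$ for its weights when the encoded styles are constant within each domain and equal to $x,U_1,\dots,U_E$. Define
$$f_r(x)=\mathbb E\sum_ew_e(x;U_1,\dots,U_E)\mathbf 1\{U_e\in Q_r(x)\},\qquad\ell(r)=\int_{[0,1)^k} f_r(x)\,dx.$$

**Lemma 3 (Bounds for All Estimators).** *Every estimator has $\mathfrak R_{\mathsf H}\gtrsim E^{-s/k}+\epsilon^s$ and $\mathfrak R_{\mathsf T}\gtrsim\epsilon^{s\kappa}$.*

**Lemma 4 (Accurate Weights Are Local).** *There is a constant $\ell_0>0$ such that every label-free reweighting with $\ell(r)\le\ell_0$ for a dyadic $r$ has $\mathfrak R_{\mathsf H}\gtrsim r^s$.*

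**Lemma 5 (Stars in Wasserstein Space).** *For every integer $J\ge2$ and every $a>0$, there are laws $\chi_0,\dots,\chi_J$ on $[0,Ca\log J]$ such that*
$$W_1(\chi_0,\chi_j)=a,\qquad W_1(\chi_i,\chi_j)\ge3a/2\qquad(i,j\ge1,\ i\ne j).$$
*The empirical law of $n$ draws from any one of them is within $a/20$ of it, except with probability $2\exp(-cn/\log^2J)$.*

**Lemma 6 (Hub Construction).** *There is a constant $c_1>0$ with the following property. Let $\rho$ and $\Delta$ be dyadic, and suppose that*
$$2\rho\le\Delta\le\tfrac12,\qquad\frac{16}E\le h\le\frac{\rho^k}4,\qquad0<\lambda\le1,\qquad\lambda\big(\rho^p+h\rho^{-k}\Delta^p\big)\le c_1\epsilon^p.$$
*Then $\mathfrak R_{\mathsf H}(\hat\beta_{K,\tau})\gtrsim\lambda\Delta^s$ in either of the following cases:*

*(i) $K\le Eh/2$;*

*(ii) $K\ge Eh$, $\Delta=1/2$, $h\le c_1$, and $\tau\log^2(1/h)\le c_1\rho$.*

## Appendix B. Proofs of the Stated Results

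We repeatedly use the Chernoff bound $\Pr(N<M/2)\le e^{-M/8}$, valid for a binomial $N$ with mean at least $M$.

### B.1 Proof of Lemma 1

Boundedness follows from the boundedness of the style space and of $\mathcal B$.

Let $\hat\nu_e$ be the empirical law of the oracle styles. Uniformly over laws on $[0,1]^d$, we have $\mathbb EW_1(\hat\nu_e,\nu_e)\lesssim\gamma(n)$ (Fournier and Guillin, 2015). Changing one observation changes this distance by at most $\sqrt d/n$. McDiarmid's inequality therefore gives the same bound for its $L^p$ norm. Pairing each encoded point with its oracle point gives $W_1(\tilde\nu_e,\hat\nu_e)\le n^{-1}\sum_i\|\xi_{s,i}\|$, which has $L^p$ norm at most $\epsilon$.

Let $\Gamma_e$ be the gradient at $\beta_e$ of the encoded empirical risk. Strong convexity and constrained optimality give $\mu\|\tilde\beta_e-\beta_e\|\le\|\Gamma_e\|$. A single-observation gradient equals $(\operatorname{Softmax}(\beta_ez)-\mathbf e_y)z^\top$. As in Jiang et al., replacing $z$ by $z+\xi$ changes it by at most $(\sqrt2+R_\beta R_c/2)\|\xi\|$, because Softmax is $1/2$-Lipschitz.

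Given $P_e$, the oracle gradients are independent, centered, and bounded by $\sqrt2R_c$. By the variance identity and McDiarmid's inequality, their average has $L^p$ norm $O(n^{-1/2})$. Condition (1) completes the proof. ∎

### B.2 Proof of Lemma 2

Since $R$ is bounded, it suffices to consider a bounded range of $t$. Let $N$ count the sources with $W_1(\nu_0,\nu_e)\le t$. Given $\nu_0$, it is binomial with mean at least $M=cEt^k$. If $M<4K$, then $t^k/q\le C$ and the claim is trivial.

Suppose that $M\ge4K$ and $R>2t$. Fewer than $K$ of these $N$ sources have $y_e\le t$. Hence either $N<M/2$, or at least $M/4$ of them have $y_e>t$. The first event has probability at most $e^{-M/8}\le e^{-ct^k/q}$. By Markov's inequality and the independence of $\nu_0$, the second has probability at most
$$\frac4M\sum_e\Pr\big(W_1(\nu_0,\nu_e)\le t,\ y_e>t\big)\le\frac{Ct^k}M\sum_e\Pr(y_e>t).$$
This proves the tail bound. Integrating it gives the moment bounds. ∎

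### B.3 Proof of Lemma 3

**The term $\epsilon^s$.** Take $\psi(u)=u_1$ and a dyadic $r\asymp\epsilon$ with $\sqrt k\,r\le\epsilon$. Encode $u$ as the center of $Q_r(u)$. Given the data, $\psi(U_0)$ is uniform on an interval of length $r$. The risk is therefore at least $cr^s$.

**Random bumps.** On $[0,1]^k$, put
$$\varphi(x)=\operatorname{sgn}(1/2-x_1)\operatorname{dist}\big(x,\ \partial[0,1]^k\cup\{x_1=1/2\}\big).$$
This function is 1-Lipschitz, vanishes on the boundary, and changes sign under $x_1\mapsto1-x_1$. Give each grid cube $Q$ of side $r$, with lower corner $x_Q$, an independent uniform sign $\omega_Q$. Define the 1-Lipschitz function
$$\psi_\omega(u)=r\,\omega_Q\,\varphi\big((u-x_Q)/r\big),\qquad u\in Q. \tag{6}$$
The worst-case risk is at least the average risk over $\omega$.

**The term $E^{-s/k}$.** Use the exact encoder and a dyadic $r\asymp E^{-1/k}$ with $Er^k\le1/2$. Given $U_0$, the cube $Q=Q_r(U_0)$ contains no source with probability at least $1/2$. On that event, $\omega_Q$ is independent of the data. The risk is at least $\frac12\mathbb E|\psi_\omega(U_0)|^s\gtrsim r^s$.

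**Protocol T.** Take a dyadic $r\asymp\epsilon^\kappa$ with $r^{k+p}\le\epsilon^p$, and let $Q=Q_r(U_0)$. If $\omega_Q=-1$, the encoder reflects every point of $Q$ other than $U_0$ across the middle of $Q$ in the first coordinate. It changes nothing else. A source moves by at most $r$, and does so with probability at most $r^k$. Assumption 3 therefore holds.

Reflection preserves volume and reverses the sign of the bump. Given $U_0$ and the other signs, the encoded sources and their labels thus have the same law for both values of $\omega_Q$. The risk is at least $\mathbb E|\psi_\omega(U_0)|^s\gtrsim r^s$. ∎

### B.4 Proof of Lemma 4

Use (6) with the exact encoder, so that the weights are independent of $\omega$. Multiply (5) by $\operatorname{sgn}\psi_\omega(U_0)$ and take expectations. Sources outside $Q_r(U_0)$ contribute zero, because the sign of that cube is independent and symmetric. By (4), the sources inside contribute at most $Cr\ell(r)$. Hence
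$$\mathbb E|\psi_\omega(U_0)-\hat b|\ge r\int|\varphi|-Cr\ell(r).$$
Choose $\ell_0$ small and apply Jensen's inequality. ∎

### B.5 Proof of Lemma 5

Let $N=\lceil64\log J\rceil$, and split $\{0,\dots,8N-1\}$ into $N$ groups of eight. Form sets $S_1,\dots,S_J$ independently, each by choosing one uniform element from every group. Hoeffding's inequality gives
$$\Pr(|S_i\cap S_j|>N/4)\le e^{-N/32}\le J^{-2}.$$
Some choice therefore has $|S_i\triangle S_j|\ge3N/2$ for all pairs. Put $S_0=\varnothing$.

Let $\chi_j$ give mass $1/(8N)$ to each point $8a(l+\mathbf 1\{l\in S_j\})$, for $0\le l<8N$. These points are nondecreasing in $l$. The quantile formula for $W_1$ gives
$$W_1(\chi_i,\chi_j)=a|S_i\triangle S_j|/N,$$
which proves the distance claims.

All supports lie in $[0,64aN]$. The empirical $W_1$ error is thus at most $64aN$ times the uniform error of the empirical distribution function. That error exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990). Take $t=1/(1280N)$. ∎

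### B.6 Proof of Lemma 6

If $\Delta\le80\epsilon$, Lemma 3 suffices. Assume that $\Delta>80\epsilon$, and take $\psi(u)=u_1$.

**The star.** In case (i), let $J=20E$ and let $a$ be a small constant times $\rho/\log J$. In case (ii), let $J=\lceil h^{-13}\rceil$ and $a=10\tau\log(1/h)$. For small $c_1$, the laws of Lemma 5 are supported on $[0,\rho/16]$ in both cases. Moreover, $\log J\lesssim\log(2E)$.

**The encoder.** Call the grid cubes of side $\rho$ *blocks*. In each block $B$, let $D(B)$ be the slab of volume $h$ along the face with smallest first coordinate. Its thickness is at most $\rho/4$. Divide the core $B\setminus D(B)$ into $J$ pieces of equal volume.

Declare each block inside $\{u_1<1/2\}$ *active* independently with probability $\lambda$. For an active block $B$ with center $x_B$, use the noise $\zeta$ to encode styles as follows.

- An input with $u$ in piece $j$ of the core is sent to $x_B+t\mathbf e_1$, where $t\sim\chi_j$.
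- An input with $u\in D(B+\Delta\mathbf e_1)$ is sent to $x_B+t\mathbf e_1$, where $t\sim\chi_0$. Sources of this kind are the *impostors* of $B$.

All other inputs are encoded exactly. The regions above are disjoint, and the encoder follows protocol H. Its $p$-th error moment is at most $C\lambda(\rho^p+h\rho^{-k}\Delta^p)$, which is at most $\epsilon^p$ for small $c_1$.

**A likely event.** With probability at least $3\lambda/8$, the target lies in the core of an active block $B$. Condition on such a value of $U_0$ and on the active set. Consider three events:

1. At least $Eh/2$ sources are impostors of $B$.
2. At most $10E/J$ sources lie in the target's piece.
3. Every domain sent to the star of $B$, including the target, has its fingerprint within $a/20$ of its encoded style law.

The first fails with probability at most $e^{-2}$. The second fails with probability at most $1/10$, by Markov's inequality. The third fails with probability at most $1/10$, by Lemma 5, a union bound and (2). All three therefore hold with probability at least $1/2$.

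On this event, each impostor of $B$ has $d_e\le1.1a$, and each source from another piece of the core has $d_e\ge1.4a$. A source not sent to this star has its encoded styles in $D(B)$ or outside $B$. It has $d_e\ge\rho/4\ge1.4a$. Among the other sources, only those in the target's piece can therefore outrank an impostor.

**The weights.** In case (i), the target's piece contains no source, so all $K$ selected sources are impostors.

In case (ii), at least $\min\{K-10Eh^{13},Eh/2\}=Eh/2$ impostors are selected. Each has unnormalized weight at least $h^{11}$. Sources in the target's piece have unnormalized weight at most $1$, and all remaining sources at most $h^{14}$. The total weight outside the impostors of $B$ is thus at most
$$\frac{10Eh^{13}+Eh^{14}}{(Eh/2)h^{11}}\le22h\le\frac1{16}.$$

In both cases, the weight outside the impostors is at most $\Delta/8$. Every impostor has $\psi(U_e)-\psi(U_0)\ge\Delta-\rho\ge\Delta/2$. By (4) and (5), the conditional bias is at least
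$$(1-\Delta/8)\Delta/2-\Delta/8-10\epsilon\ge\Delta/8.$$
Conditional Jensen's inequality gives risk at least $c\lambda\Delta^s$. ∎

### B.7 Proof of Theorem 1

For $\tau\ge\tau_0$, every weight is at most $e^{\sqrt d/\tau_0}/K$. The risk is always bounded by a constant, which accounts for the minima with $1$ in the upper bounds.

**Upper bound in (a).** Work under protocol S. Let $R$ be the radius in Lemma 2 with $y_e=\eta_e$, and put $V=R+2\eta_0$. Every selected source has $d_e\le R+\eta_0$, and hence $W_1(\nu_0,\tilde\nu_e)\le V$. By (3),
$$\mathbb E\|\hat\beta_{K,\tau}-\beta_0\|^s\lesssim\mathbb EV^s+\int_0^Cu^{s-1}G(u)\,du,\qquad G(u)=\mathbb E\sum_ew_e\mathbf 1\{\eta_e>u\}. \tag{7}$$
Lemmas 1 and 2 give $\mathbb EV^s\lesssim q^{s/k}+\epsilon^s$. The term $\epsilon^s$ is dominated by the claimed rate. If $q\ge\epsilon^k$, it is at most $q^{s/k}$. Otherwise it is at most $\epsilon^{p\theta}\le\min\{1,\epsilon^{k+p}/q\}^\theta$.

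To bound $G$, put
$$H(u)=\Pr(\eta_0>u)+\frac1E\sum_e\Pr(\eta_e>u).$$
Lemma 1 gives $\int_0^\infty u^{p-1}H(u)\,du\lesssim\epsilon^p$ and $H(u)\lesssim(\epsilon/u)^p$.

On the event $V\le4t$, we have $w_e\le(C/K)\mathbf 1\{W_1(\nu_0,\tilde\nu_e)\le4t\}$. Given the sources and the encoder, this indicator has mean at most $Ct^k$. Applying Lemma 2 on the complementary event gives, for all $t,u>0$,
$$G(u)\lesssim e^{-ct^k/q}+H(t)+\frac{t^k}qH(u). \tag{8}$$
Choose $t=t(u)=(qu^p)^{1/(k+p)}$. Then
$$t^k/q=q^{-\kappa}u^{k\kappa},\qquad t^p=q^\kappa u^{p\kappa}.$$
The exponential term in (8) contributes $O(q^{s/k})$ to (7). For the other two terms, there are two cases.

If $s\ge p\kappa$, then $\theta=\kappa$, and $u^s\lesssim u^{p\kappa}$ on $[0,C]$. Since $dt/t=\kappa\,du/u$ and $(k+p)\kappa=p$, their contribution is at most a constant times
$$q^{-\kappa}\int_0^\infty t^{p-1}H(t)\,dt+q^{-\kappa}\int_0^\infty u^{p-1}H(u)\,du\lesssim\epsilon^pq^{-\kappa}=(\epsilon^{k+p}/q)^\theta.$$

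If $s<p\kappa$, then $\theta=s/p$. Put $u_*=(\epsilon^{k+p}/q)^{1/p}$. The pointwise bound on $H$ shows that both terms are $O((u_*/u)^{p\kappa})$. Using $G\le1$ for $u\le u_*$, their contribution is at most a constant times
$$u_*^s+\int_{u_*}^\infty u^{s-1}(u_*/u)^{p\kappa}\,du\lesssim u_*^s=(\epsilon^{k+p}/q)^\theta.$$

**Upper bound in (b).** Let $R$ be the $K$-th smallest true distance $W_1(\nu_0,\nu_e)$. The sum of $d_e^p$ over the selected sources is at most the same sum over the $K$ true nearest sources. Each of the latter has $d_e\le R+\eta_0+\eta_e$. By (3),
$$\|\hat\beta_{K,\tau}-\beta_0\|^p\lesssim R^p+\eta_0^p+\frac1K\sum_{e=1}^E\eta_e^p.$$
Lemma 1, and Lemma 2 with $y_e=0$, bound the expectation by $C(q^{p/k}+\epsilon^p/q)$. Jensen's inequality gives the claim.

**The lower bound $q^{s/k}$.** The bound on the weights gives $\ell(r)\le Cr^k/q$. Apply Lemma 4 with a dyadic $r$ comparable to a small constant times $q^{1/k}$.

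**The second lower bound in (a).** This step allows any $\tau>0$. Put $z=\min\{1,\epsilon^{k+p}/q\}$. Since $z^\theta=\max\{z^\kappa,z^{s/p}\}$, we prove the two bounds separately. Let $c_2>0$ be a sufficiently small constant.

If $q\ge c_2$, then $z^\kappa\lesssim\epsilon^p\le\epsilon^s$, and Lemma 3 applies. Otherwise use Lemma 6(i) with
$$h=16q,\qquad\Delta=1/2,\qquad\rho\asymp q^{1/(k+p)},\qquad\lambda=\min\{1,c\epsilon^pq^{-\kappa}\}.$$
Its conditions hold because $\rho^p\asymp h\rho^{-k}\asymp q^\kappa$ is small. The risk is at least $cz^\kappa$.

The bound $z^{s/p}$ follows from the previous one if $z=1$, and from Lemma 3 if $q\ge c_2\epsilon^k$. In the remaining case, $c_2^{-1/p}\epsilon<u_*<1$. Use Lemma 6(i) with $h=16q$, dyadic $\rho\in(\epsilon/2,\epsilon]$ and $\Delta\in(u_*/4,u_*/2]$, and a small constant $\lambda$. Here $2\rho\le\Delta$, $h\le\rho^k/4$ and $h\rho^{-k}\Delta^p\lesssim\epsilon^p$. The risk is at least $cu_*^s=cz^{s/p}$.

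**The second lower bound in (b).** Put $\Delta=c\min\{1,\epsilon q^{-1/p}\}$, with $c\le1/4$ small. If $\Delta\le(16q)^{1/k}$ or $\Delta\le20\epsilon$, the preceding bounds already give risk of order at least $\Delta^s$.

Otherwise take $\psi(u)=u_1$. Whenever $U_0\in[0,1/2)^k$, let the encoder send the cube
$$U_0+\Delta\mathbf e_1+[0,(16q)^{1/k})^k$$
to $U_0$ and leave all other points fixed. Its error moment is at most $Cq\Delta^p\le\epsilon^p$. With conditional probability at least $1-e^{-2}$, this cube contains at least $K$ sources. They have $d_e=0$, while almost surely all other sources have $d_e>0$. By (4) and (5), the conditional bias is then at least $\Delta-10\epsilon\ge\Delta/2$. ∎

### B.8 Proof of Theorem 2

**Sibling rule.** Let $n_j=|\pi^{-1}(j)|$, so that $|S(i)|=n_{\pi(i)}$. Put $w_{ij}=\mathbf 1\{j\in S(i)\}/n_{\pi(i)}$. Fix $j$. The indices $i$ with $\pi(i)=j$ give it total weight at most $1$. The indices $i\ne j$ with $\pi(i)=\pi(j)$ give it total weight $(n_{\pi(j)}-1)/n_{\pi(j)}$. No other index gives it weight. Hence
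$$\sum_iw_{ij}\le2. \tag{9}$$

Let $N_i=W_1(\tilde\nu_i,\tilde\nu_{\pi(i)})$. For $j\in S(0)$, the triangle inequality gives $d_j\le N_0+N_j$. By (3),
$$\|\hat\beta_{\rm sib}-\beta_0\|^s\lesssim\eta_0^s+N_0^s+\sum_jw_{0j}(N_j+\eta_j)^s.$$

For the analysis, define $\eta_0^*$ by the source formula, using the hidden target labels. Put $\eta_j^*=\eta_j$ for $j\ge1$, and $\phi_j=(N_j+\eta_j^*)^s$ for all $j$. Under protocol H the $E+1$ domains are exchangeable, so (9) gives
$$\mathbb E\sum_jw_{0j}\phi_j=\frac1{E+1}\mathbb E\sum_{i,j}w_{ij}\phi_j\le2\mathbb E\phi_0\lesssim\mathbb EN_0^s+\epsilon^s.$$
Finally, $N_0\le\eta_0+\min_e\{W_1(\nu_0,\nu_e)+\eta_e\}$. Lemma 2 with $K=1$ completes the proof.

**Penalized rule.** Assumption 1 implies $v_{ej}\le\eta_e+\eta_j$. Summing over the disjoint matched pairs gives
$$\sum_ea_e^s\le2^s\sum_e\eta_e^s. \tag{10}$$
Consider any two sources $e\ne j$. When the first of them was matched, the pair $(e,j)$ was still available. Hence $v_{ej}\le a_e+a_j$. By the choice of $\hat e$, every source $j$ satisfies
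$$\|\tilde\beta_{\hat e}-\tilde\beta_j\|\le L(d_{\hat e}+a_{\hat e}+d_j+a_j)\le2L(d_j+a_j).$$
Combining this with (3) and $d_j\le\eta_0+W_1(\nu_0,\nu_j)+\eta_j$ gives
$$\|\hat\beta_{\rm pen}-\beta_0\|\le2L\eta_0+3L\min_j\{W_1(\nu_0,\nu_j)+\eta_j+a_j\}.$$
Under protocol S, the family $(\nu_j,\eta_j+a_j)_{j\ge1}$ is independent of $\nu_0$. Apply Lemma 2 with $K=1$, followed by (10) and Lemma 1. ∎

### B.9 Proof of Theorem 3

**Upper bounds.** The entries equal to $1$ follow from Theorem 2. For the others, use Theorem 1 with $\tau=1$. Under H and S, take $K=\lceil E\epsilon^{k\alpha}\rceil$ and use the identity $(k+p-k\alpha)\theta=s\alpha$. Under T, take $K=\lceil E\epsilon^{k\kappa}\rceil$ and use $p-k\kappa=p\kappa$.

**Reduction of the lower bounds.** Lemma 3 gives the term $E^{-s/k}$ and all entries equal to $1$ or $\kappa$. It remains to prove the bound $\epsilon^{s\alpha}$, when $\alpha<1$, for LADDER under H and for label-free reweightings under S. In this case $\alpha=p/(s+k\kappa)$.

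Choose dyadic numbers $r\asymp\epsilon^\alpha$ and $\rho\asymp r^{k/(k+p)}$. Put $\lambda=c\epsilon^p/\rho^p$, with $c$ small. Then
$$r^k\rho^{-k}\asymp\rho^p,\qquad\lambda\asymp r^s. \tag{11}$$
By Lemma 3, we may assume that $Er^k\ge16$ and that $\epsilon$ is below any prescribed constant. In particular, $r\le\rho\le1/4$ and $\lambda\le1$. We show that the risk is at least of order $r^s$.

**LADDER under H.** Let $M$ be a large constant. There are three cases.

First suppose that $K\le MEr^k$. The last assertion of Theorem 1 gives risk at least $c\min\{1,\epsilon^pq^{-\kappa}\}\gtrsim r^s$.

Next suppose that $K>MEr^k$ and $\tau\ge Mr$, and use the exact encoder. Except with probability $e^{-M/(8A)}$, at least $MEr^k/(2A)$ sources lie within distance $Mr$ of the target. The sum of the selected unnormalized weights is then at least $e^{-1}MEr^k/(2A)$. The expected number of sources in $Q_r(U_0)$ is $Er^k$. Therefore
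$$\ell(r)\le 6A/M+e^{-M/(8A)}\le\ell_0$$
for large $M$, and Lemma 4 applies.

Finally suppose that $K>MEr^k$ and $\tau<Mr$. Apply Lemma 6(ii) with $h=r^k$ and $\Delta=1/2$. Its conditions hold for small $\epsilon$, by (11) and because $r\log^2(1/r)/\rho\to0$. The risk is at least $c\lambda\asymp r^s$.

**Label-free reweightings under S.** Fix such a rule. If $\ell(r)\le\ell_0$, Lemma 4 applies. Otherwise $f_r$ has average at least $\ell_0$ on one of the four slabs $\{j/4\le u_1<(j+1)/4\}$. Call this slab $\Omega$.

Let $\Omega'$ be the translate of $\Omega$ by $\pm\mathbf e_1/2$ that lies in the unit cube. Take $\psi(u)=\operatorname{dist}(u,\Omega)$. Then $\psi$ is nonnegative, vanishes on $\Omega$, and is at least $1/4$ on $\Omega'$.

In each grid block $B\subset\Omega$ of side $\rho$, choose a point $x_B$ at which $f_r$ is at least its average over $B$. Declare each such block active independently with probability $\lambda$. Let $\sigma$ swap $Q_r(x_B)$ with its translate in $\Omega'$ for every active $B$, and fix all other points. This map preserves volume. Define the style encoder by
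$$g(u)=\begin{cases}\sigma(u),&u\in\{U_1,\dots,U_E\},\\x_B,&u\notin\{U_1,\dots,U_E\}\text{ and }u\text{ lies in an active block }B,\\u,&\text{otherwise.}\end{cases}$$
It follows protocol S. Its source error moment is at most $C\lambda r^k\rho^{-k}$, and its target error moment is at most $C\lambda\rho^p$. Both are at most $\epsilon^p$, by (11) and the choice of $\lambda$.

Condition on the active set and on the event that $U_0$ lies in a given active block $B$. Almost surely, the encoded target is $x_B$. The encoded sources $\sigma(U_e)$ are still independent and uniform. The rule therefore gives expected weight exactly $f_r(x_B)$ to the sources encoded in $Q_r(x_B)$.

All of these sources come from $\Omega'$. All other sources have nonnegative mean fitted log-odds. By (4) and (5), for small $\epsilon$ the conditional mean of $\hat b$ is at least
$$m(1/4)f_r(x_B)\ge f_r(x_B)/8,$$
whereas $\psi(U_0)=0$. Two applications of Jensen's inequality give
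$$\mathbb E|\hat b-\psi(U_0)|^s\ge\lambda\sum_{B\subset\Omega}\rho^k\big(f_r(x_B)/8\big)^s\ge\frac\lambda4(\ell_0/8)^s\gtrsim r^s.\qquad∎$$

**Remark 2 (Removing the seed).** Both block constructions were analyzed conditionally on the active set. Let $N\asymp\rho^{-k}$ be the number of eligible blocks. If $\lambda N\ge1$, we can instead activate a uniformly random set of exactly $\lfloor\lambda N\rfloor$ blocks. Every realization then satisfies the moment bound, and some realization attains at least the average risk. For $p=s=2$, we have $\lambda N\asymp r^{2-k^2/(k+2)}$, which tends to infinity when $k\ge4$. The case $K\le MEr^k$ can use the same scales, by Lemma 6(i) with $h=2Mr^k$. Thus the $\alpha$ entries need no random seed in this range.

### B.10 Proofs of Corollaries 1 and 2

Cross-entropy is $1/2$-smooth in the logits. By Assumption 3, its conditional mean is minimized at $\beta_0Z_c$. As in Jiang et al., the excess risk is therefore at most
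$$\frac14\mathbb E\|\hat\beta(Z_c+\xi_c)-\beta_0Z_c\|^2\le\frac{R_c^2}2\mathbb E\|\hat\beta-\beta_0\|^2+\frac{R_\beta^2}2\epsilon^2.$$
Every rate in Theorems 1–3 dominates $\epsilon^2$ when $s=2$, so the upper bounds transfer. In the cube model $\xi_c=0$, and strong convexity bounds the excess risk below by $\frac1{10}\mathbb E\|\hat\beta-\beta_0\|^2$. The lower bounds transfer as well. This proves Corollary 1.

For Corollary 2, observe that $\alpha=1$ exactly when $p(p-s)\ge sk$. If $\alpha<1$, take $E\ge\epsilon^{-k}$ and $n$ satisfying (1)–(2), and let $\epsilon\to0$ in Theorem 3. The ratio of the optimal risk in either class to $E^{-s/k}+\epsilon^s$ diverges. ∎
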